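\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}{Lemma}
\newtheorem*{nonumbertheorem}{Theorem}

\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\muvar}{\mu_{\mathsf{VAR}}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\blam}{\overline{\lambda}}
\newcommand{\etabar}{\overline{\eta}}

\title{A Short Proof of Robustness and Consistency for\\ Self-Tuning Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the self-tuning policy of Li, Yang, Qu, Shi, Yu, Wierman and Low for linear quadratic control with untrusted predictions, and give a short, self-contained proof of their competitive ratio bound. The proof replaces every loss in the problem by one fixed quadratic function of the trust parameter, and it never needs the learned parameter to converge. It also gives a stronger bound. For prediction error $\varepsilon$ and variation $\mu$, the ratio is at most $1+2\|H\|\varepsilon/(\OPT+C\varepsilon)+O((1+\mu)/\OPT)$, where $H$ and $C$ depend only on the system. This removes a factor $\log T$ in the horizon $T$ and a non-degeneracy assumption on the predictions.
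\end{abstract}

We consider a linear quadratic controller that receives predictions of future perturbations and does not know how good they are. Li et al.~\cite{li2022} proposed to multiply the predictions by a \emph{trust parameter} $\lambda_t$, and to choose in each round the value that fits the past best. Their main theorem says that, up to a term measuring how much the data vary, this \emph{self-tuning} policy is both \emph{consistent} (optimal when the predictions are exact) and \emph{robust} (within a constant factor of optimal however wrong they are).

Their proof establishes a convergence rate for $\lambda_t$. It writes $\lambda_t$ as a quotient of two averages, bounds an averaging error and a truncation error for each, and passes to the quotient using an assumed lower bound on the denominator. The rate is then turned into a regret bound, which is combined with a separate theorem about every fixed trust parameter. The conclusion, however, concerns only costs. This suggests a question:
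\begin{center}
\emph{Can the cost of self-tuning be bounded without showing that the trust parameter converges?}
\end{center}

\textbf{Contributions.} We show that it can, with a proof that is shorter and assumes less. Our main result (Theorem~\ref{thm:main}) has the following form.

\begin{nonumbertheorem}[Informal]
If the perturbations and predictions are bounded, have variation $\mu$, and have prediction error $\varepsilon$, then self-tuning control with trust parameters in $[0,1]$ satisfies
\[
\frac{\ALG}{\OPT}\le 1+2\|H\|\frac{\varepsilon}{\OPT+C\varepsilon}+O\left(\frac{1+\mu}{\OPT}\right).
\]
\end{nonumbertheorem}

The proof rests on one estimate (Lemma~\ref{lem:freeze}). If both sequences are frozen at their initial values, then all losses are replaced by a single quadratic $f$, at a total error $D=O(1+\mu)$. This applies both to the losses that the policy pays and to the truncated losses from which it learns. Thus $\lambda_t$ minimizes $tf$ plus a perturbation of size $D$, and a few lines of one-variable calculus bound the regret by $5D$. Finally, it is enough to compare the policy with $\lambda=0$ and $\lambda=1$. The only outside fact we use is the existence of a stabilizing solution of the Riccati equation.

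The variation term is $\mu^2$ in the journal version of~\cite{li2022}, and an erratum in the revised arXiv version changes it to $\mu\log T$. Both statements suppress an additive constant, which is explicit at the end of the revised regret proof and cannot be omitted (Section~\ref{sec:example}). With that constant understood, our bound implies both.

\textbf{Related Work.} The closest work is~\cite{li2022}, which supplies the model, the policy and the theorem. We know of no other proof of that theorem. Later papers learn the trust parameter with different algorithms. Lin et al.~\cite{lin2023} obtain $O(\sqrt T)$ regret with a gradient method, Li, Liu and Yue~\cite{li2024} treat perturbations with latent components, and Li~\cite{li2025} avoids the variation term by using delayed gradient steps. We keep the original follow-the-leader rule, whose ancestry is in~\cite{hannan,kalai}.

Our two lemmas about the control system are known, and we prove them to keep the paper self-contained. Lemma~\ref{lem:gap} is the cost identity of Yu et al.~\cite{yu2022}; see also~\cite{foster,goel} for the offline optimal policy behind it. Lemma~\ref{lem:opt} condenses an argument of~\cite{li2022}.

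The simplification lies in the regret analysis and in the final comparison. The proof in~\cite{li2022} already compares the summands of its two averages with a reference term; we make such a comparison once, for the losses themselves. Treating losses as a fixed model plus a corruption of bounded total size is familiar in online learning~\cite{ito,sachs}. Combining quadratic growth with a Lipschitz bound on a perturbation is a standard device in the stability theory of minimizers~\cite{bonnans}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|z\|_X^2:=z^\top Xz$ for $X\succeq0$. The horizon is $T\ge2$. Starting from a fixed $x_0\in\mathbb{R}^n$, actions $u_t\in\mathbb{R}^m$ and perturbations $w_t\in\mathbb{R}^n$ produce the states and the cost
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad
J:=\sum_{t=0}^{T-1}\left(\|x_t\|_Q^2+\|u_t\|_R^2\right)+\|x_T\|_P^2 .
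\]
Here $Q,R\succ0$, the pair $(A,B)$ is stabilizable, and $P$ is the stabilizing solution of the Riccati equation
\begin{equation}\label{eq:dare}
P=Q+A^\top PA-K^\top SK,\qquad S:=R+B^\top PB,\quad K:=S^{-1}B^\top PA .
\end{equation}
It is classical that this solution exists, that $P\succeq Q$, and that $F:=A-BK$ has spectral radius less than one~\cite{zhou}. Hence $\|F^k\|$ decays geometrically, and we may define
\[
H:=BS^{-1}B^\top,\qquad G_k:=(F^\top)^kP,\qquad \kappa:=\sum_{k\ge0}(k+1)\|G_k\|<\infty .
\]
The minimum of $J$ over all action sequences, for the realized perturbations, is denoted by $\OPT$. As in~\cite{li2022}, we assume $\OPT>0$.

\subsection{Untrusted Predictions}

The controller knows predictions $\hw=(\hw_0,\ldots,\hw_{T-1})$ from the start, and learns $w_t$ only after choosing $u_t$. Both sequences are bounded: $\|w_t\|,\|\hw_t\|\le M$ for all $t$. For a sequence $y=(y_0,\ldots,y_{T-1})$, let
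\[
\eta(y;s,t):=\sum_{k=0}^{t-s}G_ky_{s+k},\qquad
\muvar(y):=\sum_{s=1}^{T-1}\max_{0\le\tau<s}\|y_\tau-y_{\tau+T-s}\| .
\]
The \emph{prediction error} and the \emph{variation} of an instance are
\[
\varepsilon:=\sum_{t=0}^{T-1}\|\eta(w-\hw;t,T-1)\|^2,\qquad \mu:=\muvar(w)+\muvar(\hw).
\]
Constants in $O(\cdot)$ depend only on $A,B,Q,R$ and $M$. As in~\cite{li2022}, a competitive ratio bound is a bound on $\ALG/\OPT$ in terms of $\varepsilon$, $\mu$ and $\OPT$, where $\ALG$ is the cost of the policy. Our bounds hold for every realized pair $(w,\hw)$, so they cover an adaptive adversary.

\subsection{Background: The Policy and Its Guarantee}

The \emph{$\lambda$-confident} action at time $t$ is
\begin{equation}\label{eq:action}
u_t=-Kx_t-\lambda S^{-1}B^\top\eta(\hw;t,T-1).
\end{equation}
We write $\ALG(\theta_0,\ldots,\theta_{T-1})$ for the cost of using $\lambda=\theta_t$ in round $t$, and $\ALG(\lambda)$ when the parameter is constant. For $0\le s<t\le T$, define the losses
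\[
\ell_{s,t}(\lambda):=\|\eta(w-\lambda\hw;s,t-1)\|_H^2,\qquad
L_t(\lambda):=\sum_{s=0}^{t-1}\ell_{s,t}(\lambda).
\]
The function $L_t$ is known at time $t$, and Algorithm~\ref{alg:self} minimizes it.

\begin{algorithm}[ht]
\caption{Self-Tuning $\lambda$-Confident Control on $[0,1]$}\label{alg:self}
Fix any $\lambda_0,\lambda_1\in[0,1]$\;
\For{$t=0,\ldots,T-1$}{
\lIf{$t\ge2$}{let $\lambda_t$ be any minimizer of $L_t$ on $[0,1]$}
Apply the action~\eqref{eq:action} with $\lambda=\lambda_t$ and observe $w_t$\;
}
\end{algorithm}

The original policy~\cite[Algorithm 3]{li2022} uses an initial value in rounds $0$ and $1$, and afterwards takes
\begin{equation}\label{eq:original}
\lambda_t=\frac{\sum_{s=0}^{t-1}\eta(w;s,t-1)^\top H\eta(\hw;s,t-1)}{W(t-1)},\qquad
W(t):=\sum_{s=0}^{t}\|\eta(\hw;s,t)\|_H^2 .
\end{equation}
This minimizes $L_t$ over $\mathbb{R}$. If the denominator vanishes, then $L_t$ is constant and the policy takes $\lambda_t=1$. Its guarantee, in the revised form, is the following.

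\begin{theorem}[Li et al.~\cite{li2022}]\label{thm:original}
Suppose that $W(T)=\Omega(T)$ and that all parameters of the original policy lie in $[0,1]$. Then, for a constant $C>0$ depending only on $A,B,Q,R$,
\[
\frac{\ALG}{\OPT}\le1+2\|H\|\frac{\varepsilon}{\OPT+C\varepsilon}+O\left(\frac{1+\mu\log T}{\OPT}\right).
\]
\end{theorem}

The last numerator is printed in~\cite{li2022} as $\mu\log T$; we have restored the additive constant discussed above. A minimizer over $\mathbb{R}$ that lies in $[0,1]$ is also a minimizer over $[0,1]$. Therefore every run covered by Theorem~\ref{thm:original} is a run of Algorithm~\ref{alg:self}, and it suffices to analyze the latter.

\section{Consistent and Robust Control}

We need two facts about the system, both proved in Appendix~\ref{app:competitive}. The first shows that the losses $\ell_{t,T}$ are exactly what a policy pays in excess of the optimum.

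\begin{lemma}\label{lem:gap}
For all real $\theta_0,\ldots,\theta_{T-1}$,
\[
\ALG(\theta_0,\ldots,\theta_{T-1})-\OPT=\sum_{t=0}^{T-1}\ell_{t,T}(\theta_t).
\]
\end{lemma}

The second shows that perturbations are costly even when they are known in advance.

\begin{lemma}\label{lem:opt}
There is a constant $C>0$, depending only on $A,B,Q,R$, such that
\begin{equation}\label{eq:C}
C\sum_{t=0}^{T-1}\|\eta(w;t,T-1)\|^2\le\OPT .
\end{equation}
\end{lemma}

From now on $C$ is \emph{any} positive constant satisfying~\eqref{eq:C}. The constant in Theorem~\ref{thm:original} is introduced in~\cite{li2022} through this same inequality. By the two lemmas, full trust is consistent and zero trust is robust:
\begin{equation}\label{eq:endpoints}
\ALG(1)-\OPT\le\|H\|\,\varepsilon,\qquad \ALG(0)-\OPT\le\|H\|\,\frac{\OPT}{C}.
\end{equation}

\section{Self-Tuning $\lambda$-Confident Control}

It remains to show that Algorithm~\ref{alg:self} does almost as well as the better of these two policies.

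\subsection{A Single Reference Loss}

Let $\etabar(y):=\sum_{k\ge0}G_ky_0$. This is the value that $\eta$ would take if the sequence stayed at $y_0$ forever. Define
\[
f(\lambda):=\|\etabar(w)-\lambda\etabar(\hw)\|_H^2,\qquad
D:=12\kappa^2M\|H\|\,(\mu+2M).
\]
The next lemma, proved in Appendix~\ref{app:freeze}, is the only place where the variation enters.

\begin{lemma}\label{lem:freeze}
For every $1\le t\le T$ and all $\theta_0,\ldots,\theta_{t-1}\in[-1,2]$,
\[
\sum_{s=0}^{t-1}\left|\ell_{s,t}(\theta_s)-f(\theta_s)\right|\le D .
\]
\end{lemma}

We use the interval $[-1,2]$ because a bound on a quadratic there also bounds its derivative on $[0,1]$.

\subsection{Regret and Competitiveness}

\paragraph{Regret.} By Lemma~\ref{lem:freeze}, the policy minimizes $tf$ plus an error of size $D$. Suppose that $f$ varies by about $\gamma$ on $[0,1]$. Then $tf$ dominates the error after about $D/\gamma$ rounds, and each earlier round loses at most about $\gamma$. The product does not depend on $\gamma$, which explains why no assumption on $W(T)$ is needed. Appendix~\ref{app:regret} proves the resulting bound.

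\begin{lemma}\label{lem:regret}
The cost $\ALG$ of Algorithm~\ref{alg:self} satisfies $\ALG\le\ALG(\lambda)+5D$ for every $\lambda\in[0,1]$.
\end{lemma}

\paragraph{Competitive Ratio.} The main result follows by taking $\lambda$ to be an endpoint.

\begin{theorem}\label{thm:main}
For all perturbations and predictions bounded by $M$, Algorithm~\ref{alg:self} satisfies
\[
\frac{\ALG}{\OPT}\le1+2\|H\|\frac{\varepsilon}{\OPT+C\varepsilon}+\frac{60\kappa^2M\|H\|\,(\mu+2M)}{\OPT}.
\]
In particular, Theorem~\ref{thm:original} holds, even without the assumption $W(T)=\Omega(T)$ and without the factor $\log T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:regret} with $\lambda=1$ and with $\lambda=0$. By~\eqref{eq:endpoints},
\[
\frac{\ALG}{\OPT}\le1+\|H\|\min\left\{\frac{\varepsilon}{\OPT},\frac1C\right\}+\frac{5D}{\OPT}.
\]
The minimum equals $\varepsilon/\max\{\OPT,C\varepsilon\}$, which is at most $2\varepsilon/(\OPT+C\varepsilon)$.
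\end{proof}

\section{Case Study: The Additive Constant}\label{sec:example}

Whenever $\mu\log T$ is bounded below by a positive constant, Theorem~\ref{thm:main} gives the term $O(\mu\log T/\OPT)$ exactly as printed in~\cite{li2022}. The following example, which plays no part in the proof, shows that in general the additive constant is necessary, whatever the initial trust parameter and whatever the value of $C$.

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb{R}^3$. Take $Ae_1=e_2$, $Ae_2=e_3$, $Ae_3=0$, $B=e_1$, $Q=I$ and $R=1$. Then $P=\operatorname{diag}(3,2,1)$, $F=A$ and $H=e_1e_1^\top/4$. For $T\ge5$ and $\delta=1/T$, define constant sequences by
\[
Pw_t=(0,0,1)^\top,\qquad P\hw_t=(\delta,-\delta,1)^\top .
\]
They have $\mu=0$ and $\varepsilon=(T+1)\delta^2$. For $t-s=0,1,2,3,\ldots$, the first coordinate of $\eta(w;s,t)$ is $0,0,1,1,\ldots$, and that of $\eta(\hw;s,t)$ is $\delta,0,1,1,\ldots$. Thus~\eqref{eq:original} gives
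\[
W(t-1)=\frac{t-2+\delta^2}{4},\qquad \lambda_t=\frac{t-2}{t-2+\delta^2}\in[0,1]\qquad(t\ge2),
\]
so both assumptions of Theorem~\ref{thm:original} hold. Since $\lambda_2=0$, Lemma~\ref{lem:gap} gives $\ALG-\OPT\ge\ell_{2,T}(0)=1/4$. Without the additive constant, the bound would give $\ALG-\OPT\le2\|H\|\varepsilon=(T+1)/(2T^2)<1/4$.

\section{Concluding Remarks}

We have derived the guarantee for self-tuning control from one approximation of its losses. Two extensions come with the proof. First, clipping~\eqref{eq:original} to $[0,1]$ always produces a run of Algorithm~\ref{alg:self}, so the clipped policy needs neither assumption of Theorem~\ref{thm:original}. Second, the proof of Lemma~\ref{lem:freeze} works with any center $c$ of norm at most $M$ in place of $y_0$. Hence $\muvar(y)$ may be replaced by $\min_{\|c\|\le M}\sum_t\|y_t-c\|$. This can be much smaller: for a constant sequence with one outlier it is $O(1)$, while $\muvar$ is of order $T$. We have not determined the optimal dependence of the regret on either measure.

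\appendix

\section{Competitive Analysis}\label{app:competitive}

In this appendix we abbreviate $\eta_t:=\eta(w;t,T-1)$.

\subsection{Proof of Lemma~\ref{lem:gap}}

Consider arbitrary actions and put $v_t:=u_t+Kx_t$. Expanding both sides and using~\eqref{eq:dare} gives
\[
\|x_t\|_Q^2+\|u_t\|_R^2+\|Ax_t+Bu_t\|_P^2=\|x_t\|_P^2+\|v_t\|_S^2 .
\]
Substitute $Ax_t+Bu_t=x_{t+1}-w_t$ and sum over $t$. The terms $\|x_t\|_P^2$ telescope, leaving
\[
J=\|x_0\|_P^2+\sum_{t=0}^{T-1}\left(\|v_t\|_S^2+2w_t^\top Px_{t+1}-\|w_t\|_P^2\right).
\]
Since $x_{t+1}=F^{t+1}x_0+\sum_{s\le t}F^{t-s}(Bv_s+w_s)$, the sum $\sum_tw_t^\top Px_{t+1}$ equals $\sum_s\eta_s^\top Bv_s$ plus a term that depends only on $x_0$ and $w$. Completing the square,
\[
J=J_0+\sum_{t=0}^{T-1}\|v_t+S^{-1}B^\top\eta_t\|_S^2,
\]
where $J_0$ does not depend on the actions. An offline controller can make every square vanish, so $J_0=\OPT$. For the action~\eqref{eq:action} with $\lambda=\theta_t$, the square with index $t$ is
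\[
\|S^{-1}B^\top\eta(w-\theta_t\hw;t,T-1)\|_S^2=\ell_{t,T}(\theta_t),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}

For a finite sequence of vectors write $\|y\|_2:=(\sum_t\|y_t\|^2)^{1/2}$. Let $q$ and $r$ be the least eigenvalues of $Q$ and $R$. Let $x=(x_0,\ldots,x_T)$ and $u$ be the optimal states and actions. Since $P\succeq Q$, we have $q\|x\|_2^2+r\|u\|_2^2\le\OPT$.

The sequence $(\eta_t)$ is the sum over $k$ of $G_k$ applied to a shift of $w$ padded with zeros. Also $w_t=x_{t+1}-Ax_t-Bu_t$. The triangle and Cauchy--Schwarz inequalities therefore give
\[
\|(\eta_t)\|_2\le\kappa\|w\|_2\le\kappa\big((1+\|A\|)\|x\|_2+\|B\|\|u\|_2\big)\le\sqrt{\OPT/C},
\]
where $1/C:=\kappa^2\big((1+\|A\|)^2/q+\|B\|^2/r\big)$. \qed

\section{Regret Analysis}

\subsection{Proof of Lemma~\ref{lem:freeze}}\label{app:freeze}

Let $y$ be $w$ or $\hw$. Keeping only $\tau=0$ in each maximum in the definition of $\muvar$ shows that $\sum_{j=0}^{T-1}\|y_j-y_0\|\le\muvar(y)$. For $0\le s<t$, put
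\[
\Delta_s(y):=\eta(y;s,t-1)-\etabar(y)=\sum_{k<t-s}G_k(y_{s+k}-y_0)-\sum_{k\ge t-s}G_ky_0 .
\]
A given $k$ occurs in the last sum for at most $k$ values of $s$. Summing first over $s$, we obtain
\begin{equation}\label{eq:delta}
\sum_{s=0}^{t-1}\|\Delta_s(y)\|\le\sum_{k\ge0}\|G_k\|\big(\muvar(y)+kM\big)\le\kappa\big(\muvar(y)+M\big).
\end{equation}
Since $|\theta_s|\le2$, the vectors $z:=\eta(w-\theta_s\hw;s,t-1)$ and $z':=\etabar(w-\theta_s\hw)$ have norm at most $3\kappa M$. Their difference is $\Delta_s(w)-\theta_s\Delta_s(\hw)$. Hence
\[
|\ell_{s,t}(\theta_s)-f(\theta_s)|=|(z+z')^\top H(z-z')|\le12\kappa M\|H\|\big(\|\Delta_s(w)\|+\|\Delta_s(\hw)\|\big).
\]
Sum over $s$ and apply~\eqref{eq:delta}. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Let $\blam$ minimize $f$ on $[0,1]$, and put $r_t:=f(\lambda_t)-f(\blam)\ge0$ and $d_t:=|\lambda_t-\blam|\le1$.

Fix $2\le t<T$. The function $g:=L_t-tf$ is a polynomial of degree at most two, so $g'(\lambda)=\frac12\big(g(\lambda+1)-g(\lambda-1)\big)$. By Lemma~\ref{lem:freeze}, $|g|\le D$ on $[-1,2]$, and hence $|g'|\le D$ on $[0,1]$. Since $L_t(\lambda_t)\le L_t(\blam)$,
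\begin{equation}\label{eq:leader}
t\,r_t\le g(\blam)-g(\lambda_t)\le Dd_t .
\end{equation}

The optimality of $\blam$ gives $f'(\blam)(\lambda_t-\blam)\ge0$. Expanding $f$ about $\blam$ therefore yields $r_t=\alpha d_t+\beta d_t^2$, where $\alpha:=|f'(\blam)|$ and $\beta:=\|\etabar(\hw)\|_H^2$. With $\gamma:=\alpha+\beta$, it follows that
\begin{equation}\label{eq:growth}
\gamma d_t^2\le r_t\le\gamma .
\end{equation}
If $\gamma=0$, every $r_t$ vanishes. Otherwise~\eqref{eq:leader} and~\eqref{eq:growth} give $t^2r_t^2\le D^2r_t/\gamma$, so $r_t\le\min\{\gamma,D^2/(\gamma t^2)\}$. This bound is non-increasing in $t$, whence
\[
\sum_{t=2}^{T-1}r_t\le\int_0^\infty\min\left\{\gamma,\frac{D^2}{\gamma t^2}\right\}dt=2D .
\]
For the first two rounds, $0\le f\le4\kappa^2M^2\|H\|$ on $[0,1]$ gives $r_0+r_1\le D$. In all cases, then, $\sum_{t=0}^{T-1}r_t\le3D$.

Finally, let $\lambda\in[0,1]$. Apply Lemma~\ref{lem:freeze} at $t=T$, first to the sequence $(\lambda_s)$ and then to the constant sequence $\lambda$:
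\[
\sum_{s=0}^{T-1}\ell_{s,T}(\lambda_s)\le\sum_{s=0}^{T-1}f(\lambda_s)+D\le Tf(\blam)+4D\le Tf(\lambda)+4D\le L_T(\lambda)+5D .
\]
By Lemma~\ref{lem:gap}, the left side is $\ALG-\OPT$ and $L_T(\lambda)=\ALG(\lambda)-\OPT$. \qed

\end{document}
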